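# Entanglement Entropy and Full Counting Statistics for 2d Trapped Fermions at Every Rotation Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state, assumed non-degenerate, of $N$ non-interacting fermions in an isotropic $2d$ harmonic trap of unit frequency rotating at frequency $0\le\Omega<1$. Lacroix-A-Chez-Toine, Majumdar and Schehr computed the Rényi entropies $S_q$ and the number cumulants of a centered disk in the lowest Landau level, $1-\Omega<2/N$. We let $\Omega$ depend on $N$ arbitrarily. We first treat large dilates of a Lipschitz domain with piecewise $C^2$ boundary, which may cross the edge of the cloud. When the number of occupied Landau levels is bounded, we prove an area law. When it diverges, we expand all cumulants of order at least two, and all $S_q$ with $q>1/2$, through the area-law order, uniformly in $\Omega$. For centered disks at the edge, we prove that the lowest Landau level scaling functions persist as long as $1-\Omega\ll N^{-1/3}$. They are replaced by a one-parameter family when $1-\Omega\asymp N^{-1/3}$, and by Airy scaling functions at slower rotation.

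---

For free fermions, the entanglement entropy of a region $\mathcal D$ is determined by the Full Counting Statistics (FCS) of the number $N_{\mathcal D}$ of particles in it [1]. In a homogeneous Fermi gas the variance suffices at leading order, since $S_q\approx\frac{\pi^2}{6}(1+\frac1q)\mathrm{Var}\,N_{\mathcal D}$ [2]. Lacroix-A-Chez-Toine, Majumdar and Schehr [3] found a different behavior in a rapidly rotating trap, where the positions form a Ginibre ensemble. For a centered disk in the bulk, the entropy and the even cumulants obey an area law, and the ratio of entropy to variance takes another value. At the edge, the two quantities have different scaling functions.

Much is now known for a fixed number of Landau levels. The expansion for disks was proved and refined in [4]. Area laws for smooth domains in completely filled levels were proved in [5, 6]. The variance is known for general random normal matrices [7], and domains crossing the edge were studied in [8].

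Less is known when the number of levels grows. The closest work is that of Smith, Le Doussal, Majumdar and Schehr [9], which treats centered disks by physical arguments. It gives the variance for fixed $\Omega$ and for $1-\Omega=O(1/N)$, matches these two regimes, and predicts the entropy and higher cumulants at fixed $\Omega$. Rigorous results concern the two endpoints and the leading order. Without rotation, the variance was found in [10] and the entropy in [11], for domains in the bulk. For a constant magnetic field without a trap, Pfeiffer and Spitzer [12] found the leading term of the variance, and of polynomial spectral statistics in part of the parameter range.

In this Letter we treat all frequencies $0\le\Omega<1$. The main difficulty is the window $1/N\ll1-\Omega\ll1$. There the cloud contains a diverging number of gapless edges, one per Landau level, and its radius may exceed every power of that number.

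***Model.*** The one-particle Hamiltonian in the rotating frame is

$$H=\tfrac12p^2+\tfrac12|x|^2-\Omega L_z=\tfrac12(p-\Omega x^\perp)^2+\tfrac12(1-\Omega^2)|x|^2,\tag1$$

where $x^\perp=(-x_2,x_1)$. Its eigenfunctions $\psi_n$, indexed by $n=(n_1,n_2)$ with $n_i\ge0$, do not depend on $\Omega$. They have angular momentum $\ell=n_1-n_2$ and energy

$$E_n=1+(1-\Omega)n_1+(1+\Omega)n_2=1+2n_2+(1-\Omega)\ell .\tag2$$

The index $n_2$ labels the Landau levels. We assume that the ground state is non-degenerate. It then fills the range of $P=\mathbf 1(H\le\mu)$ for some $\mu\ge1$, and $N=\operatorname{Tr}P$. Put

$$k=\sqrt{2\mu},\qquad R=\frac{k}{\sqrt{1-\Omega^2}},\qquad k_F(x)=k\sqrt{(1-|x|^2/R^2)_+}.\tag3$$

Counting states shows that $\mu$ is bounded exactly when $N(1-\Omega)$ is, and that $N\sim k^2R^2/8$ as $\mu\to\infty$, uniformly in $\Omega$.

Fix a bounded open set $D$ whose boundary is Lipschitz and consists of finitely many closed $C^2$ arcs. We take $\mathcal D=LD$ with $1/k\le L\le R$. We do not require $\mathcal D$ to lie inside the cloud. Write

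$$L_*=\min(L,k),\qquad \Lambda=kL_* .$$

Let $Q=\mathbf 1_{\mathcal D}$, and let $\mathbb A=PQP$ be the $N\times N$ overlap matrix. The entropy and the centered cumulant generating function are [1, 3]

$$S_q=\operatorname{Tr}f_q(\mathbb A),\qquad \chi(\lambda)=\ln\langle e^{\lambda(N_{\mathcal D}-\langle N_{\mathcal D}\rangle)}\rangle=\operatorname{Tr}\big[\ln(1+(e^\lambda-1)\mathbb A)-\lambda\mathbb A\big].\tag4$$

Here $f_q(a)=\ln[a^q+(1-a)^q]/(1-q)$, and $f_1$ is its limit as $q\to1$.

We call a continuous function $f$ on $[0,1]$ *admissible* if $|f(a)|\le C[a(1-a)]^\sigma$ for some $\sigma>0$. Every $S_q$ with $q>0$, and every cumulant of order at least two, is of the form $\operatorname{Tr}f(\mathbb A)$ with $f$ admissible.

***Main results.*** We distinguish three regimes.

*(i) Finitely many Landau levels.* Let $h_j$ be the normalized Hermite functions, with $h_0(v)\propto e^{-v^2/2}$. Define

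$$T_n(f;y)=\operatorname{Tr}f\Big(\Big[\int_{-\infty}^yh_ih_j\Big]_{0\le i,j<n}\Big),\qquad T_0=0 .$$

Let $N_j$ be the number of fermions in level $j$, and put $n(x)=\#\{j:N_j>|x|^2\}$.

**Theorem 1.** *Let $\mu$ stay bounded and $L\to\infty$. For admissible $f$, with $\mathbf n$ the outward normal,*

$$\operatorname{Tr}f(\mathbb A)=\frac1{\sqrt2\,\pi}\int_{\partial\mathcal D}|dx|\int_{\mathbb R}dy\;T_{n(x-y\mathbf n/\sqrt2)}(f;y)+o(L).\tag5$$

For one level and a centered disk, (5) gives both the extended bulk and the edge formulas of [3]. Where $n(x)$ is constant, the coefficient is that of [6].

*(ii) Many Landau levels.* Let $x(t)$ be the classical motion generated by (1). It preserves the measure $d\Sigma=\delta(H-\mu)\,d^2x\,d^2p/4\pi^2$. Define

$$\mathcal N=\frac1\pi\int_{\partial\mathcal D}k_F\,|dx|,\qquad J(t)=\int\big|\mathbf 1_{\mathcal D}(x(t))-\mathbf 1_{\mathcal D}(x(0))\big|^2d\Sigma,\tag6$$

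$$\mathcal L=\lim_{\tau\to0}\Big[\pi\int_\tau^\infty\frac{J(t)}{t^2}dt+\frac1\pi\int_{\partial\mathcal D}k_F\big(\ln(8k_F^2\tau)-3\big)|dx|\Big].\tag7$$

Let $\mathcal G(\lambda)=\ln[G(1+\frac{i\lambda}{2\pi})G(1-\frac{i\lambda}{2\pi})]$, where $G$ is the Barnes function. With $\Psi$ the digamma function, put

$$F_q(u)=f_q\Big(\frac1{1+e^u}\Big),\qquad \Upsilon_q=-\frac1{\pi^2}\int_{\mathbb R}F_q(u)\operatorname{Re}\Psi\Big(\frac12+\frac{iu}{2\pi}\Big)du .$$

This is the constant of Jin and Korepin [13], with $\Upsilon_1=0.4950\ldots$

**Theorem 2.** *The following hold as $\Lambda\to\infty$, uniformly in $0\le\Omega<1$, $\mu$ and $L\le R$. On each compact subset of $|\operatorname{Im}\lambda|<\pi$ there is $c>0$ such that*

$$\chi(\lambda)=\frac{\lambda^2}{4\pi^2}\mathcal L+\mathcal N\,\mathcal G(\lambda)+O(kL\Lambda^{-c}).\tag8$$

*For every $q>0$ and $\beta<2\min(q,1)-1$,*

$$S_q=\frac{q+1}{12q}\,\mathcal L+\frac{\Upsilon_q}2\,\mathcal N+O\big(kL(\ln\Lambda)^{-\beta}\big).\tag9$$

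*Moreover $\mathcal L=\mathcal N\ln\Lambda+O(kL)$. If also $L/k\to\infty$, then*

$$\mathcal L=\frac1\pi\int_{\partial\mathcal D}k_F\big(\ln(16k_F^2)-3\big)|dx|+o(kL).\tag{10}$$

The remainder in (9) is $o(kL)$ for $q>1/2$. For $q\le1/2$, (9) determines only the leading term.

For a macroscopic domain, $L=R$, we have $kL\sim\sqrt{8N}$ and $\Lambda\sim\sqrt{8N(1-\Omega^2)}$. The entropy thus grows as $\sqrt N\ln[N(1-\Omega)]$, provided part of $\partial D$ lies in the open unit disk. The explicit formula (10) holds throughout $1/N\ll1-\Omega\ll1$.

Expanding (8) gives, up to $o(kL)$, vanishing odd cumulants of order at least three, and

$$\mathrm{Var}\,N_{\mathcal D}\simeq\frac{\mathcal L+(1+\gamma_E)\mathcal N}{2\pi^2},\qquad \langle N_{\mathcal D}^{2m}\rangle_c\simeq(-1)^{m+1}\frac{(2m)!\,\zeta(2m-1)}{m(2\pi)^{2m}}\,\mathcal N\quad(m\ge2).\tag{11}$$

For centered disks and fixed $\Omega$, this proves the prediction of [9] for the higher cumulants. Eliminating $\mathcal L$ and $\mathcal N$ gives, for $q>1/2$,

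$$S_q=\frac{\pi^2}6\Big(1+\frac1q\Big)\mathrm{Var}\,N_{\mathcal D}+\frac{4\pi^4}{3\zeta(3)}\Big[\frac{(1+\gamma_E)(q+1)}{12q}-\frac{\Upsilon_q}2\Big]\langle N_{\mathcal D}^4\rangle_c+o(kL).\tag{12}$$

The coefficients depend neither on the rotation nor on the shape.

*(iii) The edge.* Put

$$r_0=\sqrt{\frac{\mu-1}{1-\Omega}},\qquad w=[2(1-\Omega^2)R]^{-1/3}.$$

Let $K_s$ be the operator on $L^2(s,\infty)$ with kernel $\int_0^\infty\mathrm{Ai}(u+t)\mathrm{Ai}(v+t)\,dt$.

**Theorem 3.** *Let $\mathcal D$ be the centered disk of radius $r$. Fix $s\in\mathbb R$ and an admissible $f$. Let $N\to\infty$ with $[N(1-\Omega)^3]^{-1/4}\to\eta\in[0,\infty]$.*

*(a) If $\eta>0$ and $r=r_0+s/\sqrt2$, then*

$$\frac{\operatorname{Tr}f(\mathbb A)}{\sqrt2\,r_0}\to\sum_{n\ge1}\int_{s+(n-1)\eta}^{s+n\eta}T_n(f;y)\,dy.\tag{13}$$

*For $\eta=\infty$ the right side is $\int_s^\infty f(\frac12\operatorname{erfc}(-y))\,dy$.*

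*(b) If $\eta=0$ and $r=R+sw$, then*

$$\frac wR\operatorname{Tr}f(\mathbb A)\to\int_{\mathbb R}\operatorname{Tr}f(1-K_{s+\xi^2})\,d\xi.\tag{14}$$

The case $\eta=\infty$ extends the edge scaling functions of [3] from $1-\Omega<2/N$ to $1-\Omega\ll N^{-1/3}$. For the variance at fixed $\Omega$, (14) was derived heuristically in [9]. To our knowledge, the family (13) with $0<\eta<\infty$ is new.

In both limits the relevant eigenvalues tend to $1$ as $s\to+\infty$. The ratio of the scaling functions of $S_1$ and of the variance then diverges. The failure of proportionality at the edge found in [3] therefore occurs at every frequency.

***Entanglement entropy.*** We deduce (8) and (9) from two estimates. Unless stated otherwise, constants do not depend on $\Omega$, $\mu$ or $L$. The first estimate, proved in Sec. I of the Supplementary Material, is

$$\operatorname{Tr}[\mathbb A(1-\mathbb A)]^\sigma\le C_\sigma\,kL\ln(2+\Lambda)\qquad(\sigma>0).\tag{15}$$

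For the second, put $\mathcal E=[\chi-\lambda^2\mathcal L/4\pi^2-\mathcal N\mathcal G]/kL$. We show below that, for some $\lambda_0,c>0$,

$$|\mathcal E(\lambda)|\le C\Lambda^{-c}\qquad(-\lambda_0\le\lambda\le\lambda_0).\tag{16}$$

The assertions about $\mathcal L$ in Theorem 2 are proved in Sec. III(ii), Step 1.

Fix $b<\pi$. For $|\operatorname{Im}\lambda|\le b$ and $0\le a\le1$,

$$|\ln(1-a+ae^\lambda)-\lambda a|\le C(1+|\lambda|)\min\big(1,e^{|\lambda|}a(1-a)\big).$$

By (15), $\mathcal E(\lambda)/\cosh\sigma\lambda$ is therefore analytic and $O(\ln\Lambda)$ in this strip, for every $0<\sigma<1/2$. Slit the strip along $[-\lambda_0,\lambda_0]$. In any narrower strip, the harmonic measure of the slit is at least $ce^{-\pi|\lambda|/2b}$. The two-constants theorem and Cauchy's formula give there

$$|\mathcal E(\lambda)|+|\mathcal E'(\lambda)|\le Ce^{\sigma|\lambda|}\ln\Lambda\;\exp\big(-c\,e^{-\pi|\lambda|/2b}\ln\Lambda\big).\tag{17}$$

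This proves (8).

For the entropy we use a contour integral, as in [1, 13]. Write the eigenvalues of $\mathbb A$ in $(0,1)$ as $1/(1+e^{u_i})$. The function $\chi'$ is $2\pi i$-periodic, with poles of residue one at $u_i+i\pi$. The function $F_q$ is analytic for $|\operatorname{Im}u|<\pi/\max(q,1)$, and is $O((1+|u|)e^{-\min(q,1)|u|})$ in narrower strips. For small $\epsilon>0$, the residue theorem gives

$$S_q=\frac1\pi\operatorname{Im}\int_{\mathbb R}F_q(u-i\epsilon)\,\chi'(u+i\pi-i\epsilon)\,du.\tag{18}$$

By (17), the contribution of $\mathcal E'$ is at most $CkL(\ln\Lambda)^{1-2b(\min(q,1)-2\sigma)/\pi}$. Taking $b$ close to $\pi$ and $\sigma$ small gives the remainder in (9).

The main terms are analytic for $|\operatorname{Im}\lambda|<2\pi$, so in them we may set $\epsilon=0$. The identity

$$\frac d{dz}\ln[G(1+z)G(1-z)]=z[\Psi(1+z)+\Psi(1-z)-2]$$

gives $\operatorname{Im}\mathcal G'(u+i\pi)=-\frac1{2\pi}\operatorname{Re}\Psi(\frac12+\frac{iu}{2\pi})$. Since $\int F_q=\frac{\pi^2}6(1+\frac1q)$, we obtain (9).

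***Full Counting Statistics.*** To prove (16), we smooth the boundary on a scale slightly larger than $1/k$. Let $\rho$ be a smooth radial probability density supported in the unit disk, and put $\phi_a=\mathbf 1_{\mathcal D}*a^{-2}\rho(\cdot/a)$. Choose

$$K=\Lambda^{1/1000},\qquad d=K^3/k,\qquad\tau=Kd/k,\qquad\phi=\phi_d .$$

Let $\chi_\phi$ be the centered cumulant generating function of $\sum_i\phi(x_i)$. Let $W$ be the difference of two independent variables distributed as a one-dimensional marginal of $\rho$, and put $c_\rho=\mathbb E\ln|W|$.

Following the physical picture of [9, 14], we attach one-dimensional channels to the boundary. The sum over channels is

$$[\![F]\!]=\int_{\partial\mathcal D}|dx|\int_{|\xi|<k_F}\frac{d\xi}{2\pi}F(p_\perp),\qquad p_\perp=\sqrt{k_F^2-\xi^2},$$

so that $[\![1]\!]=\mathcal N$. In Sec. III(ii) we prove, with errors $O(kL\Lambda^{-c})$, that

$$\chi_\phi\simeq\frac{\lambda^2}{4\pi^2}\Big(\pi\int_\tau^\infty\frac{J(t)}{t^2}dt+[\![\ln(p_\perp\tau/d)-c_\rho-1]\!]\Big),\tag{19}$$

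$$\chi-\chi_\phi\simeq\mathcal N\mathcal G(\lambda)+\frac{\lambda^2}{4\pi^2}[\![\ln(2p_\perp d)+c_\rho]\!].\tag{20}$$

In the sum, $d$ and $c_\rho$ cancel, and

$$[\![\ln(2p_\perp^2\tau)-1]\!]=\frac1\pi\int_{\partial\mathcal D}k_F\big(\ln(8k_F^2\tau)-3\big)|dx|.$$

By (S6) below, the bracket in (7) at our value of $\tau$ differs from its limit by $O(kLK^2\Lambda^{-1/2})$. This proves (16).

In conclusion, the bulk and the edge leave the lowest Landau level regime at different frequencies, $1-\Omega\asymp N^{-1}$ and $1-\Omega\asymp N^{-1/3}$ respectively. With many levels occupied, the second and fourth cumulants determine the entropies of order $q>1/2$ through the area-law order. Our proofs use the isotropic harmonic form of the trap, and we have not treated other potentials.

---

# Supplementary Material

We write $P^\perp=1-P$, $Q^\perp=1-Q$ and $P_y=P(\cdot,y)$. The Schatten quasi-norms are $\|\cdot\|_\sigma$. For $\sigma\le1$, the quantity $\|\cdot\|_\sigma^\sigma$ is subadditive.

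## I. Uniform bounds for the Rényi entanglement entropy

In this section we prove (15).

**Lemma 1.** *For all $E$, $x$ and $\Omega$, we have $\mathbf 1_{[E,E+1]}(H)(x,x)\le C$. In particular $P(x,x)\le Ck^2$.*

*Proof.* Mehler's formula gives, for $\operatorname{Im}t<0$,

$$e^{-itH}(x,x)=\frac1{2\pi i\sin t}\exp\Big(-i|x|^2\frac{\cos\Omega t-\cos t}{\sin t}\Big).$$

The last fraction equals $(1-\Omega^2)t/2+(1-\Omega^2)^2\vartheta(t)$, where $\vartheta(t)=t^3/24+O(t^5)$ is jointly analytic in $t$ and $\Omega^2$. Thus $\vartheta'''\asymp1$ on a fixed interval $|t|\le t_0\le1$.

Take $\varphi\ge0$ with $\varphi\ge1$ on $[0,1]$ and $\hat\varphi\in C_c^\infty(-t_0,t_0)$. Up to a bounded term, $\varphi(H-E)(x,x)$ is a constant multiple of

$$\mathrm{p.v.}\int\hat\varphi(-t)\,e^{i(at+b\vartheta(t))}\frac{dt}{\sin t},\qquad a,b\in\mathbb R.$$

On $|t|\le|b|^{-1/3}$, dropping $b\vartheta$ costs $O(1)$ and leaves a bounded Dirichlet integral. On $|t|>|b|^{-1/3}$, van der Corput's third-derivative lemma gives $O(1)$. ∎

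**Lemma 2.** *For $0<\sigma\le1$, we have $\|Q^\perp PQ\|_\sigma^\sigma\le C_\sigma kL\ln(2+\Lambda)$. The same holds if $\mathcal D$ is translated by at most $L$.*

The nonzero singular values of $Q^\perp PQ$, and those of $P^\perp QP$, are the nonzero eigenvalues of $\sqrt{\mathbb A(1-\mathbb A)}$. Lemma 2 therefore gives (15). Averaging over translates gives

$$\|P^\perp\phi_aP\|_2^2\le\|P^\perp\phi_aP\|_1\le CkL\ln(2+\Lambda)\qquad(a\le L).\tag{S1}$$

Dyadic decompositions were used for such bounds, with a fixed potential, in [10, 11]. Here we must also show that scales beyond $k$ produce no further logarithm.

*Proof.* Let $\mathsf K=\sqrt{2H}$ and $1/k\le a\le k$. By finite propagation speed for $\cos t\mathsf K$, an even function of $\mathsf K$ with Fourier support in $[-a,a]$ has a kernel supported in $|x-y|\le a$.

Fix an even Schwartz probability density with Fourier support in $[-1,1]$, and rescale it to width $1/a$. Convolve it with $\mathbf 1_{[-k,k]}(u)$ and with $(1+a||u|-k|)^{-2}$. Evaluating the results at $\mathsf K$ gives operators $g_a$ and $\kappa_a$ of range $a$, with

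$$\kappa_a\asymp(1+a|\mathsf K-k|)^{-2},\qquad |P-g_a|\le C_m\kappa_a^m\quad\text{for all }m.$$

Lemma 1 gives $\kappa_a^2(x,x)\le Ck/a$. Let $U^a$ denote the $a$-neighborhood of a set $U$. Then

$$\mathbf 1_U\kappa_a^m=(\mathbf 1_U\kappa_a)(\mathbf 1_{U^a}\kappa_a)\cdots(\mathbf 1_{U^{(m-1)a}}\kappa_a).$$

Apply Hölder's inequality to these $m$ Hilbert–Schmidt factors. For $m\ge2/\sigma$, and for any operator $X$ diagonal in the basis $\psi_n$ with $|X|\le C\kappa_a^m$, we get

$$\|\mathbf 1_UX\|_\sigma^\sigma\le C|U^{ma}|\,k/a.\tag{S2}$$

Take $X=g_{1/k}$, and $X=g_{2a}-g_a$ for $a=2^j/k\le L_*/2$. In $Q^\perp XQ$ we may insert the indicator of the $2a$-neighborhood of $\partial\mathcal D$, whose area is $O(La)$. Each of these $O(\ln(2+\Lambda))$ terms contributes $O(kL)$.

There remains $P-g_a$ with $a\asymp L_*$. If $L\le k$, apply (S2) with $U=\mathcal D$.

Suppose now that $L>k$. Let $\theta$ be a smooth step, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $C_1$ large, define

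$$\tilde P=\theta\Big(\frac kL\big[\min(N_{n_2},C_1L^2)-n_1\big]\Big).$$

Write $P-\tilde P=P_1+P_2$, where $P_1$ comes from the levels with $N_j\le C_1L^2$. There are at most $k^2$ levels, so $P_1$ has rank $O(kL)$. Its energies lie within $O(1)$ of $\mu$, because $(1-\Omega)L/k\le1$. Hence $|P_1|\le C_m\kappa_a^m$.

The operator $P_2$ is supported on $n_1\ge C_1L^2/2$ and $n_2\le k^2$. The explicit form of the eigenfunctions, with $|x|^m/\sqrt{m!}\le4^{-m}e^{8|x|^2}$, gives

$$|\psi_n(x)|\le\sum_j\sqrt{\binom{n_1}j\binom{n_2}j}\frac{|x|^{n_1+n_2-2j}}{\sqrt{(n_1-j)!\,(n_2-j)!}}\le C\,2^{-n_1}8^{n_2}e^{16|x|^2}.$$

So $P_2Q$ is bounded in each Schatten quasi-norm. It remains to treat $X=\tilde P-g_a$.

The coordinates are linear in the ladder operators of $n_1$ and $n_2$. On the support of $\tilde P$, these have norms $O(L)$ and $O(k)$ respectively. A commutator with a ladder operator of $n_1$ either removes such an operator, or adds one together with a finite difference, which gains a factor $k/L$. The $m$-fold commutator of $\tilde P$ with a coordinate therefore has norm at most $C_mk^m$.

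Tile the plane by squares of side $k$. For two squares displaced by $kv$, with $v\in\mathbb Z^2$, the commutator bound and the finite range of $g_a$ give

$$\|\mathbf 1_\square X\mathbf 1_{\square'}\|\le C_m(1+|v|)^{-m}.$$

By (S2) and the bound on $P_2Q$, we also have $\|XQ\mathbf 1_{\square'}\|_{\sigma/2}^{\sigma/2}\le Ck^2$. Since $\|T\|_\sigma^\sigma\le\|T\|^{\sigma/2}\|T\|_{\sigma/2}^{\sigma/2}$,

$$\|\mathbf 1_\square Q^\perp XQ\mathbf 1_{\square'}\|_\sigma^\sigma\le C_mk^2(1+|v|)^{-m\sigma/2}.$$

For each $v$, at most $C(L/k)(1+|v|)^2$ pairs contribute. For $m$ large, the sum is $O(kL)$. ∎

## II. Full Counting Statistics at finite $N$

In this section we give two facts valid for every $N$. For a bounded real function $\phi$,

$$\chi_\phi(\lambda)=\ln\det\big(1+P(e^{\lambda\phi}-1)P\big)-\lambda\operatorname{Tr}P\phi .$$

Put $\phi^u=\phi+u(\tilde\phi-\phi)$ and $g=e^{\lambda\phi^u}-1$. Differentiating in $u$ gives

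$$\chi_{\tilde\phi}-\chi_\phi=\lambda\int_0^1du\int(\tilde\phi-\phi)(y)\,\varrho_u(y)\,dy,\tag{S3}$$

$$\varrho_u(y)=e^{\lambda\phi^u(y)}\langle P_y,(1+PgP)^{-1}P_y\rangle-\|P_y\|^2 .$$

For small $\lambda$, real or complex, $|\varrho_u(y)|\le CP(y,y)$. The same formula holds for the one-dimensional sine process and bounded integrable test functions.

The second fact is a quantitative version of the commutator mechanism behind the strong Szegő theorem [15]. See [16] for the theorem in the case of one-dimensional fermions. The bound does not involve $\|B\|$.

**Lemma 3.** *Let $0\le\phi\le1$, and let $B$ be bounded and self-adjoint. Put*

$$Y=P^\perp\phi P,\qquad E=P^\perp(\phi-iB)P,\qquad \mathsf C=i[\phi,B].$$

*For $-1\le\lambda\le1$, we have $|\chi_\phi|\le C\|Y\|_2^2$ and*

$$\Big|\chi_\phi-\frac{\lambda^2}4\operatorname{Tr}P\mathsf C\Big|\le C\big(\|Y\|_1\|\mathsf C\|+\|Y\|_2\|E\|_2\big).\tag{S4}$$

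*Proof.* Let $U=e^{\lambda\phi/2}$ and $Z=\phi-iB$. Tilting the distribution by $e^{\lambda\sum\phi(x_i)}$ gives the Slater state of the orthogonal projection $P_\lambda$ onto $U\operatorname{Ran}P$. Define $Y_\lambda$ and $E_\lambda$ using $P_\lambda$. Then

$$\chi_\phi''=\|Y_\lambda\|_2^2,\qquad \partial_\lambda P_\lambda=\tfrac12(Y_\lambda+Y_\lambda^*).$$

For every bounded $X$,

$$P_\lambda^\perp XP_\lambda=P_\lambda^\perp U\,\big[P^\perp(U^{-1}XU)P\big]\,U^{-1}P_\lambda .$$

Taking $X=\phi$ gives $\|Y_\lambda\|_i\le C\|Y\|_i$ for $i=1,2$. This proves the first claim, and also $\|P_\lambda-P\|_1\le C\|Y\|_1$.

Now take $X=Z$, and note that $\|U^{-1}ZU-Z\|\le C\|\mathsf C\|$. Thus $E_\lambda$ is the sum of an operator of Hilbert–Schmidt norm $O(\|E\|_2)$ and one of norm $O(\|\mathsf C\|)$. Finally, $[Z,Z^*]=2\mathsf C$, so

$$2\operatorname{Tr}P_\lambda\mathsf C=\|2Y_\lambda-E_\lambda\|_2^2-\|E_\lambda\|_2^2=4\chi_\phi''-4\operatorname{Re}\operatorname{Tr}Y_\lambda^*E_\lambda .$$

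Hence $\chi_\phi''-\frac12\operatorname{Tr}P\mathsf C$ is bounded by the right side of (S4). Integrate twice. ∎

## III. Cumulants and entropies in the large $N$ limit

We use the following approximation twice. If $|f|\le C[a(1-a)]^\sigma$ with $\sigma\le1$ and $f$ continuous, then $f$ is a limit of polynomials vanishing at $0$ and $1$, in the norm $\sup|f|/[a(1-a)]^{\sigma/2}$. A limit formula for such polynomials therefore extends to admissible $f$ once the normalized traces of $[\mathbb A(1-\mathbb A)]^{\sigma/2}$ are bounded.

### (i) Finitely many Landau levels

Here constants may depend on the bound for $\mu$. Let $H_1=\frac12(p-x^\perp)^2=2n_2+1$. Let $\Pi\ge P$ be the projection onto a fixed number of complete Landau levels. Fix a large $d$ and put $\phi=\phi_d$.

We first bound $\|P^\perp\phi P\|_2^2$ by sorting the matrix elements into three groups.

- Those that change $n_2$ have total squared modulus at most $\|[H_1,\phi]\Pi\|_2^2\le CL/d$.
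- Those that change $\ell$ by more than $M$ contribute at most $M^{-2}\|(\partial_\theta\phi)P\|_2^2\le CL^3/(dM^2)$, where $\theta$ is the polar angle.
- The others start from one of the last $M$ occupied states of a level, and contribute at most $CM$.

With $M=Ld^{-1/3}$, Lemma 3 gives $|\chi_\phi|\le CLd^{-1/3}$ for small real $\lambda$.

Next, write (S3) with $\tilde\phi=\mathbf 1_{\mathcal D}$ in normal coordinates. This gives $\chi-\chi_\phi=\int_{\partial\mathcal D}I(x)|dx|+O(d^2)$, where $I=O(d)$ is the integral along the normal.

Pass to a subsequence along which each $\sqrt{N_j}/L$ converges in $[0,\infty]$. For almost every $x\in\partial D$, either $|x|$ differs from all these limits, or the normal at $x$ is radial. Indeed, the tangential derivative of $|x|$ vanishes almost everywhere on each level set. Fix such an $x\ne0$, and put $x_0=Lx$ and $e=x/|x|$. Consider any further subsequence along which $\sqrt{N_j}-|x_0|\to s_j\in[-\infty,\infty]$.

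We have $n_1+\frac12=|X|^2$, where $X$ is the guiding center. The magnetic translation to $x_0$ preserves $n_2$ and sends $X$ to $X+x_0$. After this translation, $(n_1-|x_0|^2)/2|x_0|$ converges to $X\cdot e$ in the strong resolvent sense. The limit has no eigenvalues, so $P$ converges strongly to

$$\sum_j\mathbf 1(n_2=j)\,\mathbf 1(X\cdot e<s_j).$$

The vectors $P_y=P\Pi_y$ converge as well, and $g$ converges strongly to its half-plane version. Hence $\varrho_u(y)$ and $I(x_0)$ converge.

If some $s_j$ is finite, then $e=\pm\mathbf n$. The limit model is therefore invariant along the tangent. It decomposes into fibers $X\cdot\mathbf n=-y/\sqrt2$, with density $dy/(\sqrt2\pi)$ per unit length. Each fiber is a harmonic oscillator whose first $n=\lim n(x_0-y\mathbf n/\sqrt2)$ states are filled.

By (S3) in each fiber, $\lim I(x_0)$ is the integral over fibers of the difference between the generating functions of the sharp and the smoothed step. The sharp step gives the integrand of (5). The variance of the smoothed step is $O(d^{-2})$ and decays rapidly for $|y|>2d$. By Lemma 3, it contributes $O(1/d)$.

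Thus, for almost every $x$, the difference between $I(Lx)$ and the inner integral in (5) has upper limit $O(1/d)$. Apply Fatou's lemma and let $d\to\infty$. This proves (5) for $\chi(\lambda)$ at small real $\lambda$.

By (15) and Vitali's theorem, (5) holds for each cumulant. The corresponding polynomials have degrees $2,3,\ldots$ and span those vanishing at $0$ and $1$. The approximation above, with (15), completes the proof of Theorem 1. ∎

### (ii) Many Landau levels

We use $K,d,\tau,\phi$ as in the main text, with $\Lambda$ large. Note that $\Lambda\le k^2$.

**Step 1: the classical motion.** In terms of the direction $\theta$ of the velocity, $d\Sigma=\mathbf 1_{|x|<R}\,d^2x\,d\theta/4\pi^2$, and the speed is $k_F(x)$. In complex notation,

$$x(t)=e^{-i\Omega t}(x\cos t+p\sin t)=\alpha e^{i(1-\Omega)t}+\alpha' e^{-i(1+\Omega)t},$$

with $|\alpha'|\le k$ on the Fermi surface. An orbit starting in $|x|\le CL$ therefore moves by at most $\min(kt,\,Ck+Ck^2t/L)$ in time $t$.

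Put $J_f(t)=\int|f(x(t))-f(x(0))|^2d\Sigma$. Only orbits starting within their displacement of $\partial\mathcal D$ contribute to $J$. Using $\min(L,k^2t/L)\le k\sqrt t$ and averaging over translates, we get

$$J(t),\ J_{\phi_a}(t)\le CL\min(kt,\,k\sqrt t,\,L)\qquad(a\le L).\tag{S5}$$

Over a distance $r\le L_*$, the velocity changes by $O(kr/L_*)$, and $k_F$ changes by $O(k\sqrt{r/L_*})$. A boundary arc departs from its tangent by $O(r^2/L)$. The neighborhoods of the ends of the arcs have area $O(r^2)$. Replacing orbits and arcs by straight lines thus gives

$$J(t)=\mathcal Nt/\pi+O\big(kLt\sqrt{kt/L_*}\big)\qquad(kt\le L_*).\tag{S6}$$

So the limit (7) exists. Evaluating its bracket at the cutoff $L_*/k$ and using (S5) gives $\mathcal L=\mathcal N\ln\Lambda+O(kL)$.

If $L/k\to\infty$, then $\Omega\to1$. For fixed $t$, the displacement is then $\dot x(0)e^{-it}\sin t+o(k)$, so $J(t)=\mathcal N|\sin t|/\pi+o(kL)$. Also

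$$\int_\epsilon^\infty\frac{|\sin t|}{t^2}dt=\ln\frac2\epsilon+o(1)\qquad(\epsilon\to0).$$

Dominated convergence, justified by (S5) and (S6), proves (10).

The same straight-line replacement applies to $\phi(x(t))-\phi(x(0))=\int_0^t\dot x\cdot\nabla\phi$. A smoothed step of unit width and its translate by $v$ have squared $L^2$ distance $\mathbb E(|v|-|W|)_+$. Hence, for $t\le\tau$,

$$J_\phi(t)=\int_{\partial\mathcal D}\frac{|dx|}{4\pi^2}\int_0^{2\pi}d\theta\;\mathbb E\big(k_Ft|\cos\theta|-d|W|\big)_++O\Big(Ld\,\frac{k^2t^2}{d^2}K^3\Lambda^{-1/2}\Big).$$

For all $V>0$, we have $\int_0^V\mathbb E(v-|W|)_+\,dv/v^2=\ln V-c_\rho-1+O(1/V)$. For $t\ge\tau$, we use $|J_\phi-J|\le CLd$. Together these give

$$\pi\int_0^\infty\frac{J_\phi}{t^2}dt=\pi\int_\tau^\infty\frac J{t^2}dt+[\![\ln(p_\perp\tau/d)-c_\rho-1]\!]+O(kL/K).\tag{S7}$$

In particular, the left side is $O(kL\ln\Lambda)$.

**Step 2: the local kernel.** For $|x_0|\le CR$, let $P^0=\mathbf 1(|p-\Omega x_0^\perp|\le k_F(x_0))$. We claim that

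$$\|P_y-P_y^0\|\le Ck^{5/6}\qquad(|y-x_0|\le1).\tag{S8}$$

The momentum disks attached to $x_0$ and $y$ differ in area $O(k)$, so we may take $y=x_0$. Translate to $x_0$, remove the plane wave $e^{i\Omega x_0^\perp\cdot x}$, and measure lengths in units of $1/k$. Then $H/\mu$ becomes

$$\tilde H=(p-\Omega x^\perp/k^2)^2+|x_0/R+x/(kR)|^2 .$$

On radial functions, $\tilde H$ acts as $\tilde H_0+V$, where $\tilde H_0=p^2+|x_0|^2/R^2$ and $|V|\le C(1+|x|^2)/k^2$.

The function $u_z=(\tilde H_0-z)^{-1}\delta$ is radial. For bounded $z$, its Fourier transform shows that $\|(1+|x|^2)u_z\|\le C|\operatorname{Im}z|^{-3}$. Hence

$$\|(\tilde H-z)^{-1}\delta-u_z\|=\|(\tilde H-z)^{-1}Vu_z\|\le Ck^{-2}|\operatorname{Im}z|^{-4}.$$

Smooth the Fermi step over a width $\epsilon=k^{-1/3}$. By the Helffer–Sjöstrand formula, the two smoothed projections, applied to $\delta$, differ by $O(k^{-2}\epsilon^{-5})$. By Lemma 1, the smoothing changes each vector by $O(\epsilon^{1/2})$. Restoring units gives (S8).

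**Step 3: the operator $B$.** For $H'$ of the form (1) with frequency $\Omega'$, let $f(t)=e^{itH'}fe^{-itH'}$. Define

$$B[f,T,H']=\frac1\pi\int_0^T\frac{f(-t)-f(t)}t\,dt .$$

To apply Lemma 3, we cut this integral off near $t=0$ and then remove the cutoff. This is allowed because $\mathsf C$ converges in norm, by the bounds of Step 4, and $E$ converges in Hilbert–Schmidt norm, since $P$ has finite rank.

The map $f\mapsto iB$ multiplies a matrix element with $H'$-energy transfer $\omega'$ by

$$\mathsf m_T(\omega')=\frac2\pi\int_0^T\frac{\sin\omega't}t\,dt=\operatorname{sgn}\omega'+O\Big(\frac1{1+T|\omega'|}\Big).$$

Let $d_j=2^jd$, and let $d_{j_*}$ be the largest of these not exceeding $\min(L,k/K)$. Write $\phi=\sum_{j\le j_*}f_j$, where $f_j=\phi_{d_j}-\phi_{d_{j+1}}$ for $j<j_*$, and $f_{j_*}=\phi_{d_{j_*}}$. We construct $B=\sum_jB_j$ such that

$$\|P^\perp(f_j-iB_j)P\|_2^2\le CkL/K.\tag{S9}$$

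Suppose first that $j<j_*$, or that $j=j_*$ and $L\le k/K$. Then $f_j$ is supported in area $O(Ld_j)$. Take $B_j=B[f_j,T_j,H]$ with $T_j=Kd_j/k\le1$. By Lemma 1, the left side of (S9) is at most

$$C\sum_{E_n\le\mu}\frac{\|f_j\psi_n\|^2}{(1+T_j(\mu-E_n))^2}\le\frac{CLd_j}{T_j}=\frac{CkL}K .$$

There remains $f=f_{j_*}$ when $L>k/K$. Then $\Lambda\ge k$ and $d_{j_*}\asymp k/K$. Energy transfers for $H$ may now be extremely small, so we change the frequency slightly. Let $M=\lceil kL\rceil$. We take $B_{j_*}=B[f,k^{25},H']$, with $|\Omega'-\Omega|\le1/M$ chosen as follows.

*Case $1-\Omega\ge1/M$.* Here $R^2\le k^2M\le2k^3R$, so $N$ and $M$ are $O(k^8)$. Let $a=\lfloor M\Omega\rfloor$. Maximize $\delta$ over the variables $(\Omega',\mu',\delta)$, subject to:

- $a\le M\Omega'\le a+1$;
- $E_n'\le\mu'$ for occupied $n$;
- $E_n'\ge\mu'+\delta$ for empty $n$ with $n_1,n_2\le N$.

The maximum is positive, since $\Omega'=\Omega$ is allowed, and it is attained at a vertex. All coefficients are integers of size $O(k^8)$, so Cramer's rule gives $\delta\ge ck^{-24}$. By monotonicity of $E'_n$ in $n_1$ and $n_2$, this gap separates all occupied states from all empty ones. On the relevant matrix elements, $|1-\mathsf m_T|\le C/k$. Now (S1) gives (S9).

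*Case $1-\Omega<1/M$.* Take $\Omega'=1-1/M$. Let $l$ be the change of angular momentum in a transition from an occupied to an empty state. Transitions with $|l|>M$ contribute at most

$$CM^{-2}\|(\partial_\theta f)P\|_2^2\le CM^{-2}k^2L^3/d_{j_*}\le CL .$$

By (2), a transition with $|l|\le M$ is of one of two types. Either it raises $n_2$, and $\omega'\ge1$. Or it preserves $n_2$, and $\omega'=l/M>0$.

Transitions of the second type with $l\le L/k^2$ start from one of the last $L/k^2$ occupied states of a level. They contribute at most $CL$. All the others have $\omega'\ge ck^{-3}$, and (S1) applies as before. This proves (S9).

Summing over $j$ gives $\|E\|_2\le C\sqrt{kL/K}\,\ln\Lambda$.

**Step 4: proof of (19).** Since $H'$ is quadratic, the Weyl symbol of $f(t)$ is $f(x(t))$, with $x(t)$ the orbit of $H'$. Each $p$-derivative of $f_j(x(t))$ gives a factor $|\sin t|/d_j$. The symbol $b$ of $B$ therefore satisfies

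$$|\partial_x^\alpha\partial_p^\gamma b|\le C_{\alpha\gamma}\,d^{-|\alpha|}(K/k)^{|\gamma|}\ln\Lambda\qquad(|\gamma|\ge1).$$

In the variables $(x/d,\,Kp/k)$, we use the standard semiclassical calculus [17] with $\hbar=K/(kd)=K^{-2}$. Take the order function $\varpi(x)=(1+\operatorname{dist}(x,\partial\mathcal D)/d)^{-4}$, for which $\int\varpi\le CLd$. Let $S(\varpi)$ be the class of symbols whose derivatives in these variables are all $O(\varpi)$.

The composition formula for $[\phi,B]$, including its remainder, involves $\phi$ and $b$ only through $\nabla\phi$ and $\nabla_pb$. The symbol of $\mathsf C$ thus lies in

$$c_0+\hbar^2\ln\Lambda\;S(\varpi),\qquad\text{where}\quad c_0=-\nabla\phi\cdot\nabla_pb\in\hbar\ln\Lambda\;S(\varpi).$$

By the Calderón–Vaillancourt theorem, $\|\mathsf C\|\le CK^{-2}\ln\Lambda$. Lemma 3 and (S1) now give

$$\chi_\phi=\frac{\lambda^2}4\operatorname{Tr}P\mathsf C+O(kLK^{-1/2}\ln^2\Lambda).\tag{S10}$$

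To evaluate the trace, use Gaussian coherent states $|x,p\rangle$ of width $K^2/k$. The operator $\iint c_0\,|x,p\rangle\langle x,p|\,d^2x\,d^2p/4\pi^2$ also has its Weyl symbol in $c_0+\hbar^2\ln\Lambda\,S(\varpi)$. If $X$ has symbol in $S(\varpi)$, then $\varpi^{-1/2}X\varpi^{-1/2}$ is bounded, so

$$|\operatorname{Tr}PX|\le C\|\varpi^{1/2}P\|_2^2\le CLdk^2 .$$

By Plancherel's theorem, Cauchy–Schwarz and (S8), uniformly for $|x|\le CR$,

$$\int\big|\langle x,p|P|x,p\rangle-\mathbf 1(H(x,p)\le\mu)\big|\,d^2p\le C\big(k^{11/6}+k^2K^{-2}\big).$$

The first term comes from replacing $P$ by $P^0$. The second comes from smoothing the momentum disk over a width $k/K^2$. Therefore

$$\operatorname{Tr}P\mathsf C=\iint_{H\le\mu}c_0\,\frac{d^2x\,d^2p}{4\pi^2}+O\Big(\frac{kL\ln\Lambda}K\Big)=-\int b\;\dot x\cdot\nabla\phi\,d\Sigma+O\Big(\frac{kL\ln\Lambda}K\Big).$$

On $L^2(\Sigma)$, let $\omega$, $\omega'$ and $l$ now denote the commuting self-adjoint generators of the flows of $H$, $H'$ and $L_z$. The last main term equals $\sum_j\langle\phi,\omega\,\mathsf m_jf_j\rangle$, where $\mathsf m_j$ is the multiplier used for $B_j$. We compare it with

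$$\langle\phi,|\omega|\phi\rangle=\frac1\pi\int_0^\infty\frac{J_\phi}{t^2}dt=O(kL\ln\Lambda).$$

By Cauchy–Schwarz, the difference is $O(kLK^{-1/2}\ln^2\Lambda)$, provided that

$$\big\langle f_j,\,|\omega|\,|\mathsf m_j-\operatorname{sgn}\omega|^2f_j\big\rangle\le CkL/K.\tag{S11}$$

For the pieces built with $H$ and $T_j$, the multiplier in (S11) is $O(1/T_j)$, and $\|f_j\|^2\le CLd_j$. This gives (S11).

For the remaining piece $f$, separate the cases $|\omega-\omega'|\le|\omega|/2$ and $|\omega-\omega'|>|\omega|/2$. In both, the multiplier is at most

$$C\min(|\omega|,1/k)+Ck|\omega-\omega'|^2 .$$

The first term is bounded by $C\int_k^\infty(1-\cos\omega t)\,dt/t^2$. By (S5), it contributes at most $C\int_k^\infty J_f\,dt/t^2\le CL\sqrt k$. Since $|\omega-\omega'|\le|l|/M$, the second contributes at most $CkM^{-2}L^3/d_{j_*}\le CL$. This proves (S11).

Combining (S10) with (S7) gives (19).

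**Step 5: reduction to one dimension.** We use (S3) with $\tilde\phi=\mathbf 1_{\mathcal D}$. The integrand is $O(k^2)$ and is supported within distance $d$ of $\partial\mathcal D$. Put $r=K^{20}/k$. Points within $Cr$ of the end of an arc contribute $O(K^{23})$, and we discard them.

For any other $y$, let $x_0$ be the nearest boundary point, and take $P^0$ as in Step 2. Let $g^0$ be the function $g$ for the tangent half-plane at $x_0$. Put

$$v=(1+P^0g^0P^0)^{-1}P_y^0 .$$

Then $\|v\|\le Ck$, and $\sup|v|\le Ck^2$ because $v\in\operatorname{Ran}P^0$.

Hirschman's theorem [18] states that the Fourier multiplier of a disk is bounded on $L^2(|x|^\alpha dx)$ for $|\alpha|<1$. By scaling and modulation, its norm does not depend on the disk. Moreover $\||x-y|^{1/4}P_y^0\|\le Ck^{3/4}$. For $|\lambda|\le\lambda_0$ small, the Neumann series gives the same bound for $v$. Hence $v$ has norm $O(kK^{-5})$ outside the disk $\mathcal B$ of center $y$ and radius $r$.

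Inside $\mathcal B$, (S8) and the curvature bound give

$$\|(P-P^0)\mathbf 1_{\mathcal B}\|\le CK^{20}k^{-1/6},\qquad\int_{\mathcal B}|g-g^0|^2\le Cr^3/L .$$

Insert these estimates in the identity

$$(1+PgP)v-P_y=Pg(P-P^0)v+P(g-g^0)v+(P-P^0)g^0v+P_y^0-P_y .$$

The right side has norm at most

$$Ck\big(K^{-5}+K^{20}k^{-1/6}+K^{30}\Lambda^{-1/2}\big)\le CkK^{-5}.$$

Thus $\varrho_u(y)$ differs from its half-plane value by $O(k^2K^{-5})$. The total error is $O(Ldk^2K^{-5})=O(kL/K^2)$. Replacing $\phi(y)$ and the Jacobian of normal coordinates by their flat values changes them by $O(d/L)$, which contributes less.

The half-plane model decomposes over the tangential momentum into sine processes of Fermi momentum $p_\perp$. We obtain

$$\chi-\chi_\phi=[\![\Delta(p_\perp d)]\!]+O(kL/K^2).\tag{S12}$$

Here $\Delta(t)$ is the right side of (S3) for the one-dimensional projection $\mathbf 1(|p|\le1)$, when $\tilde\phi$ is a unit step and $\phi$ is its smoothing at scale $t$.

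**Step 6: proof of (20).** We use two known facts about this sine process. First, by Basor and Widom [19], for real $\lambda$,

$$\chi_{\mathbf 1_{[0,X]}}=\frac{\lambda^2}{2\pi^2}\ln2X+2\mathcal G(\lambda)+o(1)\qquad(X\to\infty).$$

Second, let $f$ be a Schwartz function with $\hat f$ supported in $[-\delta,\delta]$, where $\delta\le1/2$. The variance of $\sum f(x_i)$ is then

$$V(f)=\frac1{4\pi^2}\int|\xi||\hat f(\xi)|^2d\xi=-\frac1{2\pi^2}\iint f'(u)f'(v)\ln|u-v|\,du\,dv .$$

Its cumulants of order $3\le m\le1/\delta$ vanish, by Soshnikov's cumulant formula and main combinatorial lemma [20].

Put $\mathcal W(f)=\chi_f-\lambda^2V(f)/2$. Let $u_t$ be the smoothing of $\mathbf 1_{[0,X]}$ at scale $t\ge4$. Let $u_t^\flat$ be $u_t$ with its frequencies smoothly cut to $|\xi|\le t^{-1/2}$. Uniformly in $X$, the difference $u_t-u_t^\flat$ decays faster than any power of $t$, in $L^1$ and in every Sobolev norm. By (S3), so does $\mathcal W(u_t)-\mathcal W(u_t^\flat)$.

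The function $\mathcal W(u_t^\flat)-\mathcal W(u_{2t}^\flat)$ is analytic for $|\lambda|\le2\lambda_0$, and it is $O(t)$ there by (S3). It vanishes at $\lambda=0$ to order at least $\sqrt t$. By Schwarz's lemma, it is $O(t\,2^{-\sqrt t})$ for $|\lambda|\le\lambda_0$.

For fixed $X$, we have $\mathcal W(u_t)\to0$ as $t\to\infty$. Summing over dyadic scales gives $\mathcal W(u_t)=O(1/t)$, uniformly in $X$.

Now let $X\to\infty$. Strong convergence in (S3) gives $\chi_{\mathbf 1_{[0,X]}}-\chi_{u_t}\to2\Delta(t)$. Also $\pi^2V(u_t)=\ln(X/t)-c_\rho+o(1)$. Therefore

$$\Delta(t)=\mathcal G(\lambda)+\frac{\lambda^2}{4\pi^2}(\ln2t+c_\rho)+O(1/t).$$

This also holds for $t<4$, where $\Delta(t)=O(t)$. Since $[\![1/(p_\perp d)]\!]\le CL/d=CkL/K^3$, inserting it in (S12) proves (20). The proof of Theorem 2 is complete. ∎

### (iii) Edge regime

**The case $\eta>0$.** Here $r_0\to\infty$ and $\Omega\to1$. The matrix $\mathbb A$ is block diagonal in $\ell$. Write $\ell=r^2-\sqrt2\,ry$. By (2), the state with $n_2=j$ in this block is occupied exactly when

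$$y\ge s_N+j\eta_N,\qquad s_N=\frac{r^2-r_0^2}{\sqrt2\,r},\qquad\eta_N=\frac{\sqrt2}{(1-\Omega)r}.$$

Clearly $s_N\to s$. Also $\eta_N\to\eta$. When $\mu\to\infty$, this follows from $\mu^2\sim4N(1-\Omega)$. When $\mu$ is bounded, both limits are infinite.

For fixed $y$, the block is the Gram matrix on $t<r^2$ of the first orthonormal polynomials of the weight $t^\ell e^{-t}/\ell!$. Put $t=\ell+\sqrt{2\ell}\,v$. The weight converges, with all its moments, to $e^{-v^2}/\sqrt\pi$. For almost every $y$, the trace of $f$ on the block thus converges to the integrand of (13).

For domination, use

$$|x|^2-\ell=2n_2+1+a_1a_2+a_1^\dagger a_2^\dagger,$$

where $a_i$ are the ladder operators. Occupied states have $n_1,n_2\le r_0^2$, so

$$\|(|x|^2-\ell)^m\psi_n\|\le C_m\big(r\sqrt{n_2+1}\big)^m .$$

For $y\ge1$ they also have $n_2+1\le Cy$. Chebyshev's inequality gives $\|Q^\perp\psi_n\|\le C_my^{-m/2}$. The trace of $f$ on the block therefore decays faster than any power of $y$, uniformly in $N$. The spacing in $y$ is $1/(\sqrt2\,r)$, and dominated convergence proves (13).

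**The case $\eta=0$.** Now $w\to0$. We use the short-time propagator, following the idea of [21]. Put

$$\mathsf T=e^{-2w^2(H-\mu)},\qquad a(x)=(|x|-R)/w .$$

For any unit vector $e$, the potential in the second form of (1), minus $\mu$, is at least $(1-\Omega^2)R(x\cdot e-R)$. By the Feynman–Kac–Itô formula, $|\mathsf T(x,y)|$ is bounded by the heat kernel for this linear potential. In units of $w$, that kernel is

$$e^{-(p^2+u_1)}(u,v)=\frac1{4\pi}\exp\Big(-\frac{|u-v|^2}4-\frac{u_1+v_1}2+\frac1{12}\Big).$$

Choosing $e=x/|x|$ gives

$$|\mathsf T(x,y)|\le Cw^{-2}\exp\big(-a(x)-|x-y|^2/8w^2\big).\tag{S13}$$

Let $W_i$ be multiplication by $e^{2i\min(a(x),0)}$, for $i=0,\ldots,m$. By (S13), $\|W_i\mathsf TW_{i-1}^{-1}\|_2^2\le C_iR/w$. Write

$$Q^\perp P=(Q^\perp W_m^{-1})(W_m\mathsf TW_{m-1}^{-1})\cdots(W_1\mathsf TW_0^{-1})(\mathsf T^{-m}P).$$

The first and last factors are bounded. Hölder's inequality gives

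$$\operatorname{Tr}(1-\mathbb A)^{1/m}\le C_mR/w .\tag{S14}$$

Now center at $(R,0)$, remove the plane wave, and rescale by $w$. The operator $2w^2(H-\mu)$ becomes

$$(p-\Omega w^2u^\perp)^2+u_1+(1-\Omega^2)w^4|u|^2 .$$

It converges to $p^2+u_1$ on the core $C_c^\infty$, and hence in the strong resolvent sense. The limit has no eigenvalues, so $P$ and $P\mathsf T^{-1}$ converge strongly. The Feynman–Kac–Itô formula and dominated convergence show that $\mathsf T(\cdot,y)$ converges in $L^2$. Hence so does $P_y=P\mathsf T^{-1}\,\mathsf T(\cdot,y)$. Also, $Q^\perp$ converges strongly to $\mathbf 1(u_1>s)$.

For $m\ge1$,

$$\operatorname{Tr}(1-\mathbb A)^m=\int_{|y|>r}\langle P_y,(Q^\perp P)^{m-1}P_y\rangle\,d^2y .$$

The integrand is radial. It is bounded by $P(y,y)\le\mathsf T(y,y)\le Cw^{-2}e^{-a(y)}$.

At tangential momentum $\xi$, the limiting projection $\mathbf 1(p_1^2+u_1\le-\xi^2)$ has the Airy kernel shifted by $\xi^2$. Dominated convergence therefore gives

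$$\frac wR\operatorname{Tr}(1-\mathbb A)^m\to\int_{\mathbb R}\operatorname{Tr}K_{s+\xi^2}^m\,d\xi .$$

This is (14) for polynomials. The bound (S14) passes to the limit by Fatou's lemma, and polynomial approximation extends (14) to all admissible $f$. This completes the proof of Theorem 3. ∎
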